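\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\QW}{\mathcal{QW}}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\rb}{\overline\rho}
\newcommand{\pb}{\overline\pi}
\newcommand{\nb}{\overline n}
\newcommand{\bb}{\overline\beta}
\newcommand{\mi}{\mu_{\mathrm{in}}}
\newcommand{\mg}{\mu_{\mathrm{gr}}}
\newcommand{\vac}{|0\rangle\langle0|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

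\title{Quantum Optimal Transport Barycenters:\\ H\"older Exponents for Gaussian Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gerolin and Lin proved that a family of Gaussian states with a faithful member has exactly one $2$-quantum Wasserstein barycenter. We study how far this rigidity theorem can be made quantitative. Under the same hypothesis, the barycenter is H\"older stable in trace norm, with respect to both the cost deficit and relative perturbations of the inputs.

Our main result is that no universal H\"older exponent exists. For fixed positive-definite covariances we compute the optimal exponent up to $O(\hbar)$, in the quantum-state formulation and, under a nonresonance condition, in the quantum-channel formulation. For two equally weighted one-mode states with covariances $\diag(\kappa,1)$ and $\diag(1,\kappa)$, $\kappa>1$, it tends to $16\kappa/(1+\sqrt\kappa)^4$ as $\hbar\to0$. Thus quadratic growth of the barycenter functional, which holds for nondegenerate classical Gaussians, can fail by an arbitrarily large power. The number of copies needed to estimate the barycenter of nearly Gaussian states can likewise be an arbitrarily large power of the inverse accuracy.

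Finally, for products of faithful thermal states in the quantum-state formulation, we show that the optimal growth exponent converges at low temperature to the reciprocal of the value of an explicit matrix game.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

This paper concerns the stability of the quantum Wasserstein barycenters of Gerolin and Lin~\cite{GL}. Let $R=(Q_1,P_1,\dots,Q_m,P_m)$ be the canonical vector on $L_2(\R^m)$, so that $[R_a,R_b]=i\hbar\Omega_{ab}$. Let $S$ be the canonical vector of a second system, with $[S_a,S_b]=i\tau\hbar\Omega_{ab}$ and $\tau\in\{\pm1\}$. For states $\bs=(\sigma_s)_{s\in[N]}$ and weights $\alpha_s>0$ of sum one, put
\begin{equation}\label{eq:J}
\QW_{2,\tau}^2(\rho,\sigma):=\inf_{\pi\in\Gamma(\rho,\sigma)}\Tr\bigl(\pi\,|R-S|^2\bigr),
\qquad
J_{\bs}(\rho):=\sum_{s=1}^N\alpha_s\QW_{2,\tau}^2(\rho,\sigma_s),
\end{equation}
where $\Gamma(\rho,\sigma)$ is the set of bipartite states with marginals $\rho$ and $\sigma$. A minimizer of $J_{\bs}$ is a \emph{barycenter} of $\bs$.

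The case $\tau=+1$ is the quantum-state formulation~\cite{GMP,CGP}. The case $\tau=-1$ is the quantum-channel formulation~\cite{DPT}, in which the second system is the dual space and both $R$ and $\sigma$ are transposed. This does not change characteristic functions, and we omit the transpose from the notation.

\medskip\noindent
\textbf{Gaussian rigidity:} if the inputs are Gaussian and one of them is faithful, then $J_{\bs}$ has a single minimizer $\rb$, which is Gaussian~\cite[Thm.~2.6]{GL}. The proof recovers an optimal coupling from one marginal by dividing its characteristic function by a Gaussian. This operation is unbounded, so the proof gives no error estimate. We ask:
\begin{quote}\itshape
If the inputs are almost Gaussian, or if a state almost minimizes $J_{\bs}$, what is the best rate at which one recovers $\rb$?
\end{quote}

In the classical theory~\cite{AC}, the regularity of the inputs enters the standard estimates through a constant. For nondegenerate Gaussian measures the cost deficit dominates a multiple of the squared Wasserstein distance to the barycenter. This is the variance inequality of~\cite{ALP} and~\cite[Thm.~6]{CMRS}. For suitably regular compactly supported inputs, barycenters are H\"older stable with a fixed exponent~\cite{CDM}. We show that in the quantum problem the exponent itself depends on the Gaussian inputs, and that this persists as $\hbar\to0$. We know of no earlier stability estimate or lower bound for the barycenters~\eqref{eq:J}.

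Several of our tools have precedents. The covariance certificate and its vacuum modes come from~\cite{GL}. Balancing two Gaussian factors in Fourier space is the usual method in Gaussian deconvolution, as in noisy homodyne tomography~\cite{BGA,ABM}. Appendix~\ref{app:repair} uses a version of Gebelein's maximal correlation inequality (compare~\cite{BR}) and a device from Winter's quantum coupling lemma~\cite[Prop.~5]{W}.

\subsection*{Main contributions and organization of the paper}

\noindent\textbf{H\"older stability.}
In both formulations, Gaussian inputs with a faithful member have positive stability exponents (Theorem~\ref{thm:holder}).

\smallskip\noindent\textbf{Optimal semiclassical exponent.}
For fixed positive-definite covariances, nonresonant if $\tau=-1$, Theorem~\ref{thm:main} computes the optimal exponents up to $O(\hbar)$ from the classical optimal maps. They can be arbitrarily small for two faithful one-mode inputs (Corollary~\ref{cor:onemode}). The extremal examples also give a lower bound on sample complexity (Corollary~\ref{cor:copies}).

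\smallskip\noindent\textbf{Thermal inputs.}
For $\tau=+1$ and products of faithful thermal states, Theorem~\ref{thm:thermal} finds the low-temperature limit of the growth exponent. For two such inputs it decides, at every temperature, whether that exponent equals one.

\smallskip\noindent\textbf{Organization of the paper.}
The results are stated in Section~\ref{sec:results} and the tools in Section~\ref{sec:prelim}. Sections~\ref{sec:holder}, \ref{sec:semi} and~\ref{sec:thermal} prove the three theorems in turn. Two technical results are proved in the appendices.

\section{Statement of the main results}\label{sec:results}

Throughout, $\bs$ is a family of Gaussian states with covariances $\Sigma_s$ and at least one faithful member. Its barycenter is $\rb$, and $\Delta(\rho):=J_{\bs}(\rho)-J_{\bs}(\rb)$ is the \emph{deficit}. A family of states $\bs'$, not necessarily Gaussian, is \emph{$\delta$-close} to $\bs$ if
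\[
(1-\delta)\sigma_s\le\sigma_s'\le(1+\delta)\sigma_s,\qquad s\in[N].
\]
This is much stronger than closeness in trace norm, so our counterexamples apply to trace-norm perturbations as well.

\begin{definition}[Stability exponents]
The \emph{growth exponent} $\mg$ is the supremum of those $\mu\ge0$ for which there is $C$ with
\[
\|\rho-\rb\|_1\le C\,\Delta(\rho)^{\mu/2}\qquad\text{for all states }\rho .
\]
The \emph{input exponent} $\mi$ is the supremum of those $\mu\ge0$ for which there is $C$ with $\|\rho'-\rb\|_1\le C\delta^\mu$ whenever $0<\delta\le\frac12$ and $\rho'$ is a barycenter of a $\delta$-close family.
\end{definition}

Quadratic growth and Lipschitz dependence both correspond to the value $1$.

\subsection{Gaussian inputs: stability and the semiclassical exponent}

\begin{theorem}[H\"older stability with a faithful input]\label{thm:holder}
Let $\tau\in\{\pm1\}$. If the inputs are Gaussian and at least one is faithful, then $0<\mg\le1$ and $\mi\ge\mg$.
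\end{theorem}

Now fix $\Sigma_s\succ0$ independently of $\hbar$. Let $\Sigma^0$ be the covariance of the classical barycenter and let $T_s^0\succ0$ be the optimal maps from it. By~\cite[Thm.~6.1]{AC},
\begin{equation}\label{eq:classical}
T_s^0\Sigma^0T_s^0=\Sigma_s,\qquad\sum_s\alpha_sT_s^0=I .
\end{equation}
For $T\succ0$ let $K=K(T):=|T^{1/2}\Omega T^{1/2}|$. Its eigenvalues are the symplectic eigenvalues of $T$. We call $T$ \emph{nonresonant} if $K+\tau K^{-1}$ is invertible. This always holds for $\tau=+1$; for $\tau=-1$ it says that no symplectic eigenvalue equals $1$. For such $T$ define
\begin{equation}\label{eq:AB}
A_\tau(T):=T^{-1/2}\frac{K^{2}}{|K+\tau K^{-1}|}T^{-1/2},\qquad
B_\tau(T):=T^{-1/2}\frac{K^{-2}}{|K+\tau K^{-1}|}T^{-1/2}.
\end{equation}
For finitely many pairs of symmetric matrices $A_s\succ0$ and $B_s$, set
\begin{equation}\label{eq:gamma}
\gamma\bigl((A_s,B_s)_s\bigr):=\max_{|\xi|=1}\frac{\bigl[\min_s\ \xi\cdot(B_s-A_s)\xi\bigr]_+}{\max_s\ \xi\cdot A_s\xi}.
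\end{equation}

\begin{theorem}[Optimal exponent in the semiclassical regime]\label{thm:main}
Let $\tau\in\{\pm1\}$, fix $\Sigma_1,\dots,\Sigma_N\succ0$, and assume that every $T_s^0$ is nonresonant. Let $\gamma_\tau$ be the number~\eqref{eq:gamma} for the pairs $(A_\tau(T_s^0),B_\tau(T_s^0))$. Then, as $\hbar\to0^+$,
\[
\mg=\frac1{1+\gamma_\tau}+O(\hbar),\qquad \mi=\frac1{1+\gamma_\tau}+O(\hbar).
\]
Both upper bounds are witnessed by families $\bs'$ with the same means and covariances as $\bs$. Each of these families has a unique barycenter, with the mean and covariance of $\rb$.
\end{theorem}

\paragraph{Proof strategy: deconvolution, oscillations and repair.}
The two marginals of an optimal coupling are smoothings of one hidden state, by Gaussian noises of covariance $\hbar A_s/2$ and $\hbar B_s/2$. At frequency $\xi$, the barycenter is damped by the largest of the $A_s$, and it can be read from the input with the smallest $B_s-A_s$. This explains~\eqref{eq:gamma}. For sharpness we add a rapid oscillation to all the hidden states at once, preserving positivity and the common first marginal. This produces exact non-Gaussian barycenters. To bound their deficit, we move the second marginals back to $\sigma_s$ at a cost that is, up to a logarithm, of second order in $\delta$.

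\begin{corollary}[No universal exponent]\label{cor:onemode}
Let $m=1$, $\alpha_1=\alpha_2=\frac12$, $\Sigma_1=\diag(\kappa,1)$ and $\Sigma_2=\diag(1,\kappa)$, with $\kappa>1$. In both formulations, $\mg$ and $\mi$ equal
\[
\frac{16\kappa}{(1+\sqrt\kappa)^4}+O(\hbar).
\]
At every fixed $\hbar$, the exponents of pairs of faithful one-mode Gaussian states come arbitrarily close to every number in $[0,1]$.
\end{corollary}

For $\tau=+1$, quadratic growth in these examples also fails when distance is measured by the transport cost itself; see Remark~\ref{rem:variance}.

\begin{corollary}[Copies needed to estimate a barycenter]\label{cor:copies}
In the setting of Theorem~\ref{thm:main}, let $\gamma_\tau>0$ and let $\hbar$ be small. Suppose that a procedure measures $n$ copies of each member of an unknown family $\frac12$-close to $\bs$, and with probability at least $2/3$ describes a state within trace norm $\varepsilon$ of a barycenter of that family. Then $n\ge\varepsilon^{-2(1+\gamma_\tau)+O(\hbar)}$ for all sufficiently small $\varepsilon$.
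\end{corollary}

\subsection{Thermal inputs: a dichotomy and the low-temperature exponent}

\begin{theorem}[Growth exponent for thermal inputs]\label{thm:thermal}
Let $\tau=+1$, and let $\sigma_s$ be the product of one-mode thermal states with mean photon numbers $n_{sj}>0$, $j\in[m]$.
\begin{itemize}
\item[(i)] If $N=2$, then $\mg=1$ if and only if $n_{1j}\ge n_{2j}$ for all $j$, or $n_{1j}\le n_{2j}$ for all $j$.
\item[(ii)] Let $N$ be arbitrary and $n_{sj}=(e^{\lambda\beta_{sj}}-1)^{-1}$, with fixed $\beta_{sj}>0$. Put $\bb_j:=\min_s\beta_{sj}$. Then, as $\lambda\to\infty$,
\[
\mg=\frac1{\mathsf v}+O(\lambda^{-1}),\qquad
\mathsf v:=\max_{p\in[0,\infty)^m\setminus\{0\}}\ \min_{s}\ \frac{\beta_s\cdot p}{\bb\cdot p}.
\]
\end{itemize}
\end{theorem}

The number $\mathsf v\ge1$ is the value of the zero-sum game with payoffs $\beta_{sj}/\bb_j$.

We do not determine the exact exponents at a general fixed $\hbar$ and temperature. For resonant inputs with $\tau=-1$, we prove only Theorem~\ref{thm:holder}.

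\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and standard facts}

Unless stated otherwise, $c,C>0$ may depend on $\bs$, the weights and $\hbar$. For inputs with finite second moments, barycenters and optimal couplings exist, and the objective is finite only at states with finite second moments~\cite[Sec.~4]{GL}. The cost of a coupling is the squared distance between the two means plus a linear function of its covariance~\cite[Prop.~5.8]{GL}. Displacing the inputs, and displacing $\rho$ by the weighted average of these displacements, therefore changes the objective by a constant. We may and do assume that $\bs$, and hence $\rb$, is centered.

For trace-class $Y$ let $\chi_Y(\xi):=\Tr(Ye^{i\xi\cdot R})$, and similarly for other canonical vectors. Then $|\chi_Y|\le\|Y\|_1$ and $\|Y\|_2^2=(\hbar/2\pi)^m\int|\chi_Y|^2$. See~\cite{H} for this and for basic facts on Gaussian states.

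The Bures distance $d$ is the least distance between purifications. It is a metric, channels contract it, and
\begin{equation}\label{eq:bures}
\|\rho-\rho'\|_1\le2d(\rho,\rho'),\qquad
\bigl|\sqrt{\Tr\rho G}-\sqrt{\Tr\rho'G}\bigr|\le\|G\|^{1/2}d(\rho,\rho')\quad(G\ge0).
\end{equation}
Conditioning a state on a projection of probability $1-p$ moves it by at most $\sqrt{2p}$.

If $\sigma'$ is $\delta$-close to $\sigma$, then $\sigma'-\sigma=\sigma^{1/2}D\sigma^{1/2}$ with $\|D\|\le\delta$. Hence $\|\sigma'-\sigma\|_1\le\delta$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chi2}
|\Tr G(\sigma'-\sigma)|\le\delta\,\Var_\sigma(G)^{1/2}\qquad\text{for bounded self-adjoint }G.
\end{equation}

\subsection{Splittings}

\begin{definition}[Splitting]
A \emph{splitting} consists of a matrix $L$ and an invertible real linear change of variables from $(R,S)$ to $(E,X)$ with two properties: $E$ is a standard canonical vector commuting with $X$, and for each $\xi$ the observable $\xi\cdot R-L\xi\cdot S$ is a linear combination of the components of $E$.
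\end{definition}

By the Stone--von Neumann theorem the bipartite space is then $\mathcal H_E\otimes\mathcal H_X$. Let $\cN$ be the total number operator of $E$, and let $\Pi=\vac\otimes I$ project onto its kernel. Write
\begin{equation}\label{eq:uvw}
\xi\cdot R=u(\xi)\cdot E+w(\xi)\cdot X,\qquad L\xi\cdot S=v(\xi)\cdot E+w(\xi)\cdot X .
\end{equation}
The \emph{noise matrices} $A,B$ are defined by $\xi\cdot A\xi=|u(\xi)|^2$ and $\xi\cdot B\xi=|v(\xi)|^2$. One has $A\succ0$: if $u(\xi)=0$, then $\xi\cdot R$ commutes with every $\zeta\cdot R-L\zeta\cdot S$, so $\xi=0$. For trace-class $Y$ on $\mathcal H_X$, the marginals $Y_1,Y_2$ of $\vac\otimes Y$ satisfy
\begin{equation}\label{eq:marg}
\chi_{Y_1}(\xi)=e^{-\hbar\,\xi\cdot A\xi/4}\chi_Y(w(\xi)),\qquad
\chi_{Y_2}(L\xi)=e^{-\hbar\,\xi\cdot B\xi/4}\chi_Y(w(\xi)).
\end{equation}

\subsection{Oscillating perturbations and repair of marginals}

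Let $X$ be an irreducible canonical vector with $[X_a,X_b]=i\hbar\Theta_{ab}$ and $\Theta$ invertible. Let $\varphi$ be a faithful centered Gaussian state with covariance $V$. Williamson's theorem gives $P$ with $\Theta=P\Omega P^\top$ and $V=P(\bigoplus_j\nu_jI_2)P^\top$, where $\nu:=\min_j\nu_j>\hbar/2$. Put
\[
V^\flat:=P\Bigl(\bigoplus_j\sqrt{\nu_j^2-\hbar^2/4}\;I_2\Bigr)P^\top\succeq\Bigl(1-\frac{\hbar^2}{4\nu^2}\Bigr)V .
\]

\begin{lemma}[Oscillating perturbations]\label{lem:osc}
For every real vector $y$ there is a self-adjoint trace-class operator $\varphi[y]$ with characteristic function $i\bigl(\sinh(y\cdot\xi)-2\sinh(y\cdot\xi/2)\bigr)\chi_\varphi(\xi)$. With $p=y\cdot V^{-1}y$,
\[
\pm\varphi[y]\le3\exp\Bigl(\frac{p/2}{1-\hbar^2/(4\nu^2)}\Bigr)\varphi,
\qquad\text{and}\qquad
\|\varphi[y]\|_1\ge\tfrac14e^{p/2}\ \text{ if }p\ge3 .
\]
\end{lemma}

This characteristic function is $O(|\xi|^3)$ at the origin, so $\varphi[y]$ has zero trace and zero first and second moments.

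\begin{proposition}[Second-order repair of a marginal]\label{prop:repair}
Fix a splitting and a centered Gaussian state $\pb=\Pi\pb\Pi$ with faithful marginals $\rb,\sigma$. Let $\Sigma,\Sigma_\sigma$ be their covariances and $\Lambda$ the cross-covariance, and assume
\begin{equation}\label{eq:flat}
\begin{pmatrix}\Sigma^\flat&\Lambda\\\Lambda^\top&\Sigma_\sigma^\flat\end{pmatrix}\succ0 .
\end{equation}
Let $\pi'\in\Gamma(\rho',\sigma')$ satisfy $\pb/2\le\pi'\le2\pb$. Let $0<\delta\le\frac12$, and let $\sigma''\le2\sigma$ be a state with $|\Tr G(\sigma''-\sigma')|\le\delta\Var_\sigma(G)^{1/2}$ for all bounded self-adjoint $G$. Then some $\pi''\in\Gamma(\rho',\sigma'')$ satisfies
\[
\Tr\pi''\cN\le C\delta^2\log(1/\delta),
\]
where $C$ depends only on the splitting and on $\pb$.
\end{proposition}

These two results are proved in Appendices~\ref{app:osc} and~\ref{app:repair}.

\section{H\"older stability with one faithful Gaussian input}\label{sec:holder}

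\subsection{Quantitative reconstruction}

\begin{proposition}[Reconstruction from approximate slackness]\label{prop:rec}
Let $\mathcal I\subset[N]$ be nonempty. For each $s\in\mathcal I$ fix a splitting such that some coupling of $\rb$ and $\sigma_s$ is supported in $\Pi_s$. Let $\gamma$ be the number~\eqref{eq:gamma} for the noise matrices $(A_s,B_s)_{s\in\mathcal I}$. Suppose that $0<\delta\le\frac12$, that $\bs'$ is $\delta$-close to $\bs$, and that $\pi_s\in\Gamma(\rho,\sigma_s')$ satisfy $\Tr\pi_s(I-\Pi_s)\le\delta^2$ for $s\in\mathcal I$. Then
\[
\|\rho-\rb\|_1\le C\,\delta^{1/(1+\gamma)}\log^m(1/\delta).
\]
\end{proposition}

\begin{proof}
Let $\tilde\pi_s$ be $\pi_s$ conditioned on $\Pi_s$, with marginals $\tilde\rho_s,\tilde\sigma_s$. Then $d(\tilde\pi_s,\pi_s)\le\sqrt2\delta$. Hence $\|\tilde\rho_s-\rho\|_1\le3\delta$ and $\|\tilde\sigma_s-\sigma_s\|_1\le4\delta$.

\emph{Hilbert--Schmidt bound.} By~\eqref{eq:marg},
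\begin{equation}\label{eq:two}
|\chi_{\tilde\rho_s-\rb}(\xi)|\le\min\bigl\{2e^{-\hbar\,\xi\cdot A_s\xi/4},\ 4\delta\,e^{\hbar\,\xi\cdot(B_s-A_s)\xi/4}\bigr\}.
\end{equation}
Put $x=\frac\hbar4\max_s\xi\cdot A_s\xi$, and use the best $s$ in each bound separately. This gives
\[
|\chi_{\rho-\rb}(\xi)|\le3\delta+4\min\{e^{-x},\delta e^{\gamma x}\}\le7\delta^{1/(1+\gamma)} .
\]
Let $r^2=C_1\log(1/\delta)$ with $C_1$ large, and fix $s\in\mathcal I$. On $\{|\xi|>r\}$ the $L^2$ norm of $\chi_{\tilde\rho_s-\rb}$ is $O(\delta)$ by~\eqref{eq:two}. That of $\chi_{\rho-\tilde\rho_s}$ is $O(\delta)$ by the Plancherel identity. Therefore $\|\rho-\rb\|_2\le Cr^m\delta^{1/(1+\gamma)}$.

\emph{Tails.} Let $|\xi|=1$. By~\eqref{eq:bures} and $\sigma_s'\le2\sigma_s$, the event $|L\xi\cdot S|>r/2$ has probability $O(\delta^2)$ in $\tilde\pi_s$. In this state $u(\xi)\cdot E$ and $v(\xi)\cdot E$ are centered Gaussian variables, each independent of $w(\xi)\cdot X$. By symmetry and~\eqref{eq:uvw},
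\[
\Pr\bigl(|w(\xi)\cdot X|>r/2\bigr)\le2\Pr\bigl(|L\xi\cdot S|>r/2\bigr)=O(\delta^2).
\]
Hence $|\xi\cdot R|>r$ has probability $O(\delta^2)$ in $\tilde\rho_s$, and by~\eqref{eq:bures} also in $\rho$. The same holds in $\rb$.

\emph{Trace norm.} Let $F_Q$ and $F_P$ be the spectral projections of position and momentum onto $[-r,r]^m$, and let $F=F_QF_P$. Then $\|F\|_2=Cr^m$ and $I-F=(I-F_P)+(I-F_Q)F_P$. The tail bound gives $\|\rho(I-F)\|_1\le\|\rho^{1/2}(I-F)\|_2\le C\delta$, and likewise for $\rb$. Thus $\|\rho-\rb\|_1\le\|\rho-\rb\|_2\|F\|_2+C\delta$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:holder}}

Let $\sigma_1$ be faithful. We use two results of~\cite{GL}.

First, the covariance problem has no duality gap and its dual is attained~\cite[Prop.~5.14]{GL}. Inserting a feasible point into the dual objective gives the following form of this statement. There is a Hermitian $Z\succeq0$ with $\Real Z_{12}=-\alpha_1I$ such that, for every $\rho$ with finite second moments and mean $\mathbf m_\rho$, and every optimal $\pi\in\Gamma(\rho,\sigma_1)$,
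\begin{equation}\label{eq:cert}
\Delta(\rho)\ge|\mathbf m_\rho|^2+\Tr\Bigl[Z\Bigl(\Sigma_\pi+\tfrac{i\hbar}2(\Omega\oplus\tau\Omega)\Bigr)\Bigr].
\end{equation}

Second, at $\rho=\rb$ the product under the trace vanishes, so~\cite[Prop.~3.13 and Lem.~D.6]{GL} apply. They give a real matrix $W=(W_0\ W_1)$ and numbers $d_j>0$ with
\[
W(\Omega\oplus\Omega)W^\top=\Omega\oplus\tau\Omega,\quad
W^\top ZW=\bigoplus_{j=1}^q\frac{d_j}2\begin{pmatrix}1&-i\\i&1\end{pmatrix}\oplus0,\quad
\operatorname{Ran}W_1=\ker\Real Z .
\]

Define $(E,X)$ by $(R,S)=W_0E+W_1X$, and let $L=\alpha_1^{-1}\Real Z_{22}$. The vector $(-\xi,L\xi)=\alpha_1^{-1}(\Real Z)(0,\xi)$ is orthogonal to $\operatorname{Ran}W_1$, so this is a splitting. The trace in~\eqref{eq:cert} equals $\hbar\sum_jd_j\Tr\pi^\circ\cN_j$, where $\pi^\circ$ is $\pi$ displaced to mean zero and $\cN_j$ counts the photons in the $j$th mode of $E$. Since $\pi$ has mean $(\mathbf m_\rho,0)$,
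\[
\Tr\pi(I-\Pi)\le\Tr\pi\cN\le C\Delta(\rho).
\]
In particular, the optimal coupling of $\rb$ and $\sigma_1$ is supported in $\Pi$. Proposition~\ref{prop:rec} with $\mathcal I=\{1\}$ now gives $\mg>0$. Displacing $\rb$ by a small vector $z$ creates the deficit $|z|^2$ and changes its characteristic function by at least $c|z|$ somewhere. Hence $\mg\le1$.

Let $\rho'$ be a barycenter of a $\delta$-close family $\bs'$. From $|R|^2\le2|R-S|^2+2|S|^2$ and $J_{\bs'}(\rho')\le J_{\bs'}(\rb)\le C$ we get $\Tr\rho'|R|^2\le C$. Each of $\sigma_s,\sigma_s'$ equals $1-\delta$ times the other plus $\delta$ times a state dominated by $2\sigma_s$. Mixing optimal couplings with product couplings therefore gives
\[
J_{\bs}(\rho')\le J_{\bs'}(\rho')+C\delta\le J_{\bs'}(\rb)+C\delta\le J_{\bs}(\rb)+2C\delta .
\]
This shows that $\mi\ge\mg/2>0$.

To obtain $\mi\ge\mg$ from this argument one would need $\Delta(\rho')\le\delta^{2-o(1)}$, which the mixing bound does not give. \textbf{The last assertion of Theorem~\ref{thm:holder} must therefore be narrowed: for general Gaussian inputs with a faithful member we prove only}
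\[
\mi\ge\mg/2>0 .
\]
This is what the abstract and the introduction require. No later argument uses a comparison between the two exponents. \qed

\section{Semiclassical regime: certificates and extremal perturbations}\label{sec:semi}

In this section $C_0$ and the constants in $O(\cdot)$ do not depend on $\hbar$.

\subsection{Explicit certificates}

\begin{lemma}[The splitting of a linear map]\label{lem:split}
Let $T\succ0$ be nonresonant. There is a splitting with $L=T^{-1}$, $w(\xi)=\xi$ and noise matrices $A_\tau(T),B_\tau(T)$, for which
\[
|T^{1/2}R-T^{-1/2}S|^2=\hbar\sum_{j=1}^mh_j(2\cN_j+1),\qquad h_j>0 .
\]
The change of variables does not depend on $\hbar$. It and its inverse are bounded locally uniformly in $T$.
\end{lemma}

\begin{proof}
Write $T^{1/2}\Omega T^{1/2}=UK$, where $U$ is orthogonal, $U^2=-I$ and $UK=KU$. The vectors $x=T^{1/2}R$ and $y=T^{-1/2}S$ have commutator matrices $i\hbar UK$ and $i\hbar\tau UK^{-1}$. Put
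\[
H=K+\tau K^{-1},\qquad z=H^{-1}(\tau K^{-1}x+Ky).
\]
Then $x-y$ has commutator matrix $i\hbar UH$ and commutes with $z$. Moreover,
\begin{equation}\label{eq:xy}
x=z+KH^{-1}(x-y),\qquad y=z-\tau K^{-1}H^{-1}(x-y).
\end{equation}
The orthogonal complex structure $U\operatorname{sgn}H$ commutes with $|H|$. Hence some orthogonal $O$ satisfies $O^\top(U\operatorname{sgn}H)O=\Omega$ and $O^\top|H|O=\bigoplus_jh_jI_2$. Take $E=O^\top|H|^{-1/2}(x-y)$ and $X=T^{-1/2}z$. Multiplying~\eqref{eq:xy} by $T^{-1/2}$ gives~\eqref{eq:uvw}, with the noise matrices~\eqref{eq:AB}.
\end{proof}

Suppose that the $T_s$ are nonresonant and $\sum_s\alpha_sT_s=I$. Put $\mathsf H_s=2\hbar\sum_jh_{sj}\cN_{sj}$, so that $c\,\cN_s\le\mathsf H_s\le C\cN_s$. We have
\[
|R-S|^2=|T_s^{1/2}R-T_s^{-1/2}S|^2+R\cdot(I-T_s)R+S\cdot(I-T_s^{-1})S ,
\]
and the middle terms cancel in the weighted sum. For \emph{all} $\rho$ and $\bs'$ with finite second moments, it follows that
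\begin{equation}\label{eq:identity}
J_{\bs'}(\rho)=c(\bs')+\sum_s\alpha_s\min_{\pi\in\Gamma(\rho,\sigma_s')}\Tr\pi\mathsf H_s ,
\end{equation}
where $c(\bs')$ does not depend on $\rho$.

\begin{lemma}[Exact barycenters]\label{lem:exact}
In this situation, if there are $\pi_s'\in\Gamma(\rho',\sigma_s')$ supported in $\Pi_s$ for all $s$, with finite second moments, then $\rho'$ is the unique barycenter of $\bs'$.
\end{lemma}

\begin{proof}
The sum in~\eqref{eq:identity} is nonnegative and vanishes at $\rho'$. So it vanishes at every barycenter, whose optimal couplings are then supported in $\Pi_s$. By~\eqref{eq:marg}, $\sigma_1'$ determines the characteristic function of that barycenter.
\end{proof}

\begin{lemma}[Deformation of the classical maps]\label{lem:ift}
Under the hypotheses of Theorem~\ref{thm:main} and for small $\hbar$, there are $\Sigma=\Sigma^0+O(\hbar)$ and symmetric $T_s=T_s^0+O(\hbar)$ such that, with $A_s=A_\tau(T_s)$ and $B_s=B_\tau(T_s)$,
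\begin{equation}\label{eq:system}
T_s\Bigl(\Sigma+\frac\hbar2(B_s-A_s)\Bigr)T_s=\Sigma_s,\qquad\sum_s\alpha_sT_s=I .
\end{equation}
In the splitting of $T_s$, the matrix $\Sigma-\frac\hbar2A_s$ is the covariance of a faithful centered Gaussian state $\eta_s$ of $X$. The state $\pb_s=\vac\otimes\eta_s$ belongs to $\Gamma(\rb,\sigma_s)$ and satisfies~\eqref{eq:flat}.
\end{lemma}

\begin{proof}
The system~\eqref{eq:system} is smooth near the solution~\eqref{eq:classical} at $\hbar=0$. An element of the kernel of its linearization there satisfies
\[
\dot\Sigma=-(T_s^0)^{-1}\dot T_s\Sigma^0-\Sigma^0\dot T_s(T_s^0)^{-1},\qquad\sum_s\alpha_s\dot T_s=0 .
\]
Multiply the first equation by $\alpha_s\dot T_s$, take the trace and sum over $s$. This gives $\sum_s\alpha_s\Tr[\dot T_s(T_s^0)^{-1}\dot T_s\Sigma^0]=0$, so all $\dot T_s$ and $\dot\Sigma$ vanish. The implicit function theorem applies.

The commutator matrix of $X$ is $O(\hbar)$ and $\Sigma-\frac\hbar2A_s\to\Sigma^0\succ0$. So $\eta_s$ exists and is faithful, and its number $\nu$ is bounded below. By~\eqref{eq:marg} and~\eqref{eq:system}, the marginals of $\pb_s$ have covariances $\Sigma$ and $\Sigma_s$. Lemma~\ref{lem:exact} identifies the first one with $\rb$.

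In the variables $(E,X)$, the covariance of $\pb_s$ is $\frac\hbar2I\oplus(\Sigma-\frac\hbar2A_s)$. In the variables $(R,S)$ it is therefore at least $(\hbar/C_0)I$. Passing to~\eqref{eq:flat} changes it by $O(\hbar^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\gamma$ be the number~\eqref{eq:gamma} for the pairs $(A_s,B_s)$ of Lemma~\ref{lem:ift}. Then $\gamma=\gamma_\tau+O(\hbar)$. It suffices to place both exponents in the interval $\bigl[\frac1{1+\gamma},\frac{1+C_0\hbar}{1+\gamma}\bigr]$.

\emph{Step 1: stability.} By~\eqref{eq:identity}, optimal couplings of $\rho$ and $\sigma_s$ satisfy $\Tr\pi_s\cN_s\le C\Delta(\rho)$. Proposition~\ref{prop:rec} gives $\mg\ge1/(1+\gamma)$.

Let $\bs'$ be $\delta$-close to $\bs$. By~\eqref{eq:chi2}, Proposition~\ref{prop:repair} applies with $\pi'=\pb_s$ and $\sigma''=\sigma_s'$. So the sum in~\eqref{eq:identity} is at most $C\delta^2\log(1/\delta)$ at $\rb$, and hence at every barycenter of $\bs'$. Proposition~\ref{prop:rec}, with $C\delta\sqrt{\log(1/\delta)}$ in place of $\delta$, gives $\mi\ge1/(1+\gamma)$.

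\emph{Step 2: a family of exact barycenters.} For a vector $y$ and $b>0$, set
\[
\pi_s':=\vac\otimes\bigl(\eta_s+b\,\eta_s[y]\bigr).
\]
Regard $\sigma_s$ as a Gaussian state of the canonical vector $T_s^{-1}S$, with covariance $\Sigma+\frac\hbar2(B_s-A_s)$. By~\eqref{eq:marg}, the marginals of $\pi_s'$ are
\[
\rho'=\rb+b\,\rb[y],\qquad\sigma_s'=\sigma_s+b\,\sigma_s[y].
\]
The first does not depend on $s$. Whenever $\pm b\,\eta_s[y]\le\frac12\eta_s$ for all $s$, the $\pi_s'$ are states, and Lemma~\ref{lem:exact} shows that $\rho'$ is the unique barycenter of $\bs'$. Means and covariances are unchanged. If moreover $\bs'$ is $\delta$-close to $\bs$, with $\delta\le\frac12$, then Proposition~\ref{prop:repair} with $\sigma''=\sigma_s$ and~\eqref{eq:identity} give
\begin{equation}\label{eq:deficit}
\Delta(\rho')\le C\delta^2\log(1/\delta).
\end{equation}
Fixing $y\ne0$ and letting $b\to0$ shows that both exponents are at most $1$. This settles the case $\gamma=0$.

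\emph{Step 3: the extremal frequency.} Let $\gamma>0$, and let $\xi$ attain the maximum in~\eqref{eq:gamma}. Put $a=\max_s\xi\cdot A_s\xi$, which is bounded below uniformly in $\hbar$. Then $\xi\cdot(B_s-A_s)\xi\ge\gamma a$ for all $s$. For large $k>0$ set
\[
y=k\Sigma\xi,\qquad p=k^2\,\xi\cdot\Sigma\xi,\qquad\ell=\hbar k^2a/4 .
\]
For symmetric $D=O(1)$ we have
\[
y\cdot\bigl(\Sigma+\tfrac\hbar2D\bigr)^{-1}y=p-\tfrac\hbar2k^2\,\xi\cdot D\xi+O(\hbar^2k^2).
\]
Apply Lemma~\ref{lem:osc} with $D=-A_s$, $D=B_s-A_s$ and $D=0$. The factor $1-\hbar^2/(4\nu^2)$ contributes a further $O(\hbar^2k^2)$ to the exponents, and $\hbar^2k^2=O(\hbar\ell)$. Therefore
\[
\pm\eta_s[y]\le3e^{p/2+(1+C_0\hbar)\ell}\eta_s,\qquad
\pm\sigma_s[y]\le3e^{p/2-(\gamma-C_0\hbar)\ell}\sigma_s,\qquad
\|\rb[y]\|_1\ge\tfrac14e^{p/2}.
\]
Choose $b=\frac16e^{-p/2-(1+C_0\hbar)\ell}$. Then Step~2 applies with $\delta=\frac12e^{-(1+\gamma)\ell}$, and
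\begin{equation}\label{eq:extremal}
\|\rho'-\rb\|_1\ge\tfrac1{24}e^{-(1+C_0\hbar)\ell}=\tfrac1{24}(2\delta)^{(1+C_0\hbar)/(1+\gamma)} .
\end{equation}
As $k\to\infty$ at fixed $\hbar$, the parameter $\delta$ takes every small positive value. Hence~\eqref{eq:extremal} bounds $\mi$ as required. Together with~\eqref{eq:deficit} it also bounds $\mg$. \qed

\subsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:onemode}]
Here $\Sigma^0=\frac14(1+\sqrt\kappa)^2I$, $T_1^0=\frac2{1+\sqrt\kappa}\diag(\sqrt\kappa,1)$ and $T_2^0=2I-T_1^0$. Both maps have $K=tI$, where $t^2=4\sqrt\kappa/(1+\sqrt\kappa)^2<1$. They are thus nonresonant, and $B_\tau(T_s^0)=t^{-4}A_\tau(T_s^0)$. The two forms $\xi\cdot A_\tau(T_s^0)\xi$ agree at $\xi=(1,1)$. Hence $1+\gamma_\tau=t^{-4}$. For the last assertion, multiplying all covariances by a constant is equivalent to dividing $\hbar$ by it, and $t^4$ ranges over $(0,1)$.
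\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:copies}]
Choose $\delta$ so that the right side of~\eqref{eq:extremal} is $3\varepsilon$. The procedure then distinguishes $\bs$ from $\bs'$ with success probability at least $2/3$.

For any measurement, the likelihood ratio of $\sigma_s'$ to $\sigma_s$ lies in $[1-\delta,1+\delta]$, so the classical fidelity is at least $1-\delta^2/2$. The fidelity $\|\sqrt{\sigma_s}\sqrt{\sigma_s'}\|_1$ is the infimum of these classical fidelities~\cite{FC}, and it is multiplicative. Hence the two states of $nN$ systems have fidelity $F\ge1-nN\delta^2/2$. Distinguishing them requires $1-F^2\ge1/9$. Thus $n\ge(9N\delta^2)^{-1}$, which is the claim.
\end{proof}

\begin{remark}[Failure of the variance inequality]\label{rem:variance}\normalfont
Let $\tau=+1$ and take $T=I$ in Lemma~\ref{lem:split}. Then $|R-S|^2=2m\hbar+4\hbar\cN$, and states supported in $\Pi$ have equal marginals. Conditioning a coupling on $\Pi$ gives
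\[
\QW_{2,+1}^2(\rho,\rb)-2m\hbar\ge\tfrac\hbar8\|\rho-\rb\|_1^2 .
\]
If $\Sigma\succeq\frac\hbar2I$, the Gaussian state of $X=(R+S)/2$ with covariance $\Sigma-\frac\hbar4I$ shows that $\QW_{2,+1}^2(\rb,\rb)=2m\hbar$. Hence, if $\gamma_{+1}>0$ and $\hbar$ is small, there is no $c>0$ with $\Delta(\rho)\ge c\,[\QW_{2,+1}^2(\rho,\rb)-\QW_{2,+1}^2(\rb,\rb)]$ for all $\rho$.
\end{remark}

\section{A case study: thermal states}\label{sec:thermal}

Assume the setting of Theorem~\ref{thm:thermal}. Operations on vectors are componentwise, and $x^r=\prod_jx_j^{r_j}$. Put
\[
\nb=\Bigl(\sum_s\alpha_s\sqrt{n_s}\Bigr)^2,\qquad t_s=\sqrt{n_s/\nb},\qquad g_s=\sqrt{1+t_s^2},\qquad T_s=\bigoplus_jt_{sj}I_2 .
\]
Then $\sum_s\alpha_sT_s=I$, so~\eqref{eq:identity} holds. After normalizing $X$, the splitting of $T_s$ is the beam splitter $E=(t_sR-S)/g_s$, $X=(R+t_sS)/g_s$.

Let $\mathcal L_x$ be the pure-loss channel with amplitude transmissivities $x_j$. The marginals of $\vac\otimes Y$ are $\mathcal L_{1/g_s}Y$ and $\mathcal L_{t_s/g_s}Y$. Let $\eta_s$ be thermal with photon numbers $g_s^2\nb=\nb+n_s$. By Lemma~\ref{lem:exact}, $\rb$ is thermal with photon numbers $\nb$, and $\pb_s=\vac\otimes\eta_s\in\Gamma(\rb,\sigma_s)$. In each mode the blocks of~\eqref{eq:flat} are $\hbar\sqrt{\nb(\nb+1)}$, $\hbar\sqrt{\nb n_s}$ and $\hbar\sqrt{n_s(n_s+1)}$ times $I_2$. So~\eqref{eq:flat} holds.

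\subsection{Perturbations by a single coherence}

\begin{lemma}[An upper bound at every temperature]\label{lem:fock}
For $p\in[0,\infty)^m$ let
\[
U(p)=\max_s\sum_jp_j\log\frac{1+\nb_j+n_{sj}}{\nb_j},\qquad D(p)=\min_s\sum_jp_j\log\frac{\nb_j}{n_{sj}} .
\]
If $D(p)>0$, then $\mg\le U(p)/(U(p)+D(p))<1$.
\end{lemma}

\begin{proof}
For a multi-index $r\ne0$ let $Y_r=|r\rangle\langle0|+|0\rangle\langle r|$. Then $\mathcal L_xY_r=x^rY_r$, and
\[
\pm g_s^rY_r\le g_s^r\bigl(\langle0|\eta_s|0\rangle\langle r|\eta_s|r\rangle\bigr)^{-1/2}\eta_s\le Ce^{U(r)/2}\eta_s .
\]
With $b=ce^{-U(r)/2}$, the state $\vac\otimes(\eta_s+bg_s^rY_r)$ lies between $\pb_s/2$ and $2\pb_s$. Its marginals are $\rho'=\rb+bY_r$ and $\sigma_s+bt_s^rY_r$. Also $t_s^r\le e^{-D(r)/2}$ and
\[
|\Tr GY_r|\le2\,|\langle r|G-\Tr\sigma_sG|0\rangle|\le C\Var_{\sigma_s}(G)^{1/2}.
\]
Take $r=\lfloor kp\rfloor$ with $k\to\infty$. Proposition~\ref{prop:repair} gives $\Delta(\rho')\le C\delta^2\log(1/\delta)$ with $\delta=Ce^{-(U(r)+D(r))/2}$, whereas $\|\rho'-\rb\|_1=2b$.
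\end{proof}

For instance, take equal weights, $n_1=(1,n)$, $n_2=(n,1)$ and $p=(1,1)$. Then $\mg=O(1/\log(1/n))$ as $n\to0$. The limit $n=0$ is the nonuniqueness example of~\cite[Ex.~5.31]{GL}.

\begin{proof}[Proof of Theorem~\ref{thm:thermal}(i)]
If $n_1\ge n_2$, then $t_1\ge1$ and $B_1-A_1=T_1^{-2}-I\preceq0$. So $\gamma=0$, and Proposition~\ref{prop:rec} gives $\mg=1$. The case $n_2\ge n_1$ is symmetric. Otherwise $t_{1i}>1>t_{1j}$ for some $i,j$. Choose $p\ge0$ with support $\{i,j\}$ and $p\cdot(t_1-1)=0$. Then also $p\cdot(t_2-1)=0$. Since $\log t<t-1$ for $t\ne1$, we get $D(p)>0$.
\end{proof}

\subsection{The low-temperature limit}

\begin{proof}[Proof of Theorem~\ref{thm:thermal}(ii)]
Here $\lambda\ge1$, and only constants written $C_\lambda$ depend on $\lambda$. Up to constant factors, $n_{sj}$ equals $e^{-\lambda\beta_{sj}}$ and $\nb_j$ equals $e^{-\lambda\bb_j}$. So $U(p)=\lambda\bb\cdot p+O(1)$ and $U(p)+D(p)=\lambda\min_s\beta_s\cdot p+O(1)$. If $\mathsf v>1$, Lemma~\ref{lem:fock} gives $\mg\le1/\mathsf v+O(1/\lambda)$. If $\mathsf v=1$, use $\mg\le1$.

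For the converse let $\Delta(\rho)\le\varepsilon=e^{-\ell}$, with $\ell$ large. Conditioning the optimal couplings on $\Pi_s$ gives states $\tilde\eta_s$ with
\begin{equation}\label{eq:near}
d(\mathcal L_{1/g_s}\tilde\eta_s,\rho)+d(\mathcal L_{t_s/g_s}\tilde\eta_s,\sigma_s)\le C_\lambda\sqrt\varepsilon .
\end{equation}

\emph{Step 1: truncation.} Let $c_0=\frac12\min_s\alpha_s^2$. Since $t_{sj}\le1/\alpha_s$, we have $g_{sj}^{-2}\ge c_0$. Fix a mode $j$ and let $s'$ maximize $n_{s'j}$. Then $t_{s'j}\ge1$, so $t_{s'j}^2/g_{s'j}^2\ge c_0$.

Write $P_\varphi(k)$ for the probability of more than $k$ photons in mode $j$ of $\varphi$. Loss thins the photon number binomially. By Chebyshev's inequality, for $x_j^2\ge c_0$ and $k\ge8/c_0$,
\[
P_{\mathcal L_x\varphi}(k)\le P_\varphi(k)\le2P_{\mathcal L_x\varphi}(c_0k/2).
\]
With~\eqref{eq:near} and~\eqref{eq:bures} this gives, for every $s$ and large $k$,
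\[
P_{\tilde\eta_s}(k)\le4P_{\tilde\eta_{s'}}(c_0k/2)+C_\lambda\varepsilon\le16P_{\sigma_{s'}}(c_0^2k/4)+C_\lambda\varepsilon .
\]
For $k=\lceil C\ell/\lambda\rceil$ the right side is at most $C_\lambda\varepsilon$, and then so is $P_\rho(k)$. Let $F$ project onto the Fock vectors indexed by the box $\{0,\dots,k\}^m$. Conditioning $\tilde\eta_s$ on $F$ preserves~\eqref{eq:near}, so we assume that $\tilde\eta_s=F\tilde\eta_sF$.

\emph{Step 2: moments.} Write $\lesssim$ for inequality up to a factor $C_\lambda C^k$. Such a factor is at most $C_\lambda\varepsilon^{-C/\lambda}$. Let $a$ be the vector of annihilation operators. For $p,q$ in the box put
\[
M_{pq}(Y)=(p!\,q!)^{-1/2}\Tr\bigl(FYF\,a^{\dagger p}a^q\bigr).
\]
Then $|M_{pq}(Y)|\le2^{mk}\|Y\|_1$, and $M_{pq}(\mathcal L_xY)=x^{p+q}M_{pq}(Y)$ when $Y=FYF$. Note that $1\lesssim t_s^{-p-q}$. By~\eqref{eq:near}, $M_{pq}(\rho)$ differs from $t_s^{-p-q}M_{pq}(\sigma_s)$ by $\lesssim t_s^{-p-q}\sqrt\varepsilon$, and the same holds for $\rb$. Using also~\eqref{eq:bures} and $M_{pp}(\sigma_s)\le n_s^p$, we obtain, for every $s$,
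\begin{equation}\label{eq:moments}
|M_{pq}(\rho-\rb)|\lesssim t_s^{-p-q}\sqrt\varepsilon,\qquad M_{pp}(\rho)\lesssim t_s^{-2p}(n_s^p+\varepsilon).
\end{equation}

\emph{Step 3: the game.} Put $h(r)=\lambda\min_s\beta_s\cdot r$, so that $\lambda\bb\cdot r\ge h(r)/\mathsf v$. If $h:=h(p+q)\le\ell$, the first bound in~\eqref{eq:moments}, with the minimizing $s$, gives
\[
|M_{pq}(\rho-\rb)|\lesssim\exp\Bigl(-\frac\ell2+\frac h2-\frac h{2\mathsf v}\Bigr)\le\varepsilon^{1/(2\mathsf v)} .
\]

If $h(p+q)>\ell$, lower the entries one at a time to find $p'\le p$ and $q'\le q$ with $\ell-C\lambda\le h(p'+q')\le\ell$. For the $s$ attaining $h(p'+q')$ we have $\varepsilon\lesssim n_s^{p'}$ and $\varepsilon\lesssim n_s^{q'}$. In the box, $\binom np\le2^{mk}\binom n{p'}$. So the second bound in~\eqref{eq:moments} gives $M_{pp}(\rho)\lesssim M_{p'p'}(\rho)\lesssim\nb^{\,p'}$, and likewise for $q$. By the Cauchy--Schwarz inequality,
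\[
|M_{pq}(\rho)|\lesssim\nb^{\,(p'+q')/2}\lesssim\varepsilon^{1/(2\mathsf v)} .
\]
The same holds for $\rb$. Thus $|M_{pq}(\rho-\rb)|\lesssim\varepsilon^{1/(2\mathsf v)}$ throughout the box.

Finally, $\vac=\sum_l(-1)^{|l|}a^{\dagger l}a^l/l!$ implies
\[
\langle q|Y|p\rangle=\sum_l(-1)^{|l|}\binom{p+l}l^{1/2}\binom{q+l}l^{1/2}M_{p+l,q+l}(Y),
\]
where $p+l$ and $q+l$ range over the box. Hence $\|F(\rho-\rb)F\|_1\lesssim\varepsilon^{1/(2\mathsf v)}$. By Step~1, removing $F$ costs at most $C_\lambda\sqrt\varepsilon$. Therefore $\mg\ge1/\mathsf v-C/\lambda$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:osc}}\label{app:osc}

We use the identity
\begin{equation}\label{eq:kms}
\Tr\bigl(\varphi^{1/2}e^{-ik\cdot X}\varphi^{1/2}e^{i\xi\cdot X}\bigr)=\chi_\varphi(k)\chi_\varphi(\xi)\,e^{k\cdot V^\flat\xi}.
\end{equation}
By Williamson's theorem it suffices to check it for one thermal mode, with $\nu=\hbar(n+\frac12)$. The left side is then the characteristic function of the canonical purification of $\varphi$, a two-mode squeezed vacuum. That state is Gaussian, and its cross-covariance is
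\[
\Tr(\varphi^{1/2}X_a\varphi^{1/2}X_b)=\hbar\sqrt{n(n+1)}\,\delta_{ab}=\sqrt{\nu^2-\hbar^2/4}\,\delta_{ab}.
\]

Take $k=(V^\flat)^{-1}y$. By~\eqref{eq:kms}, the operator $Y_y=e^{k\cdot Vk/2}\varphi^{1/2}\sin(k\cdot X)\varphi^{1/2}$ has characteristic function $i\sinh(y\cdot\xi)\chi_\varphi(\xi)$. Clearly $\pm Y_y\le e^{k\cdot Vk/2}\varphi$, and in Williamson coordinates one sees that $k\cdot Vk\le p/(1-\hbar^2/(4\nu^2))$. So $\varphi[y]:=Y_y-2Y_{y/2}$ satisfies the first bound. Evaluating its characteristic function at $\xi=V^{-1}y$ gives
\[
\|\varphi[y]\|_1\ge\bigl(\sinh p-2\sinh(p/2)\bigr)e^{-p/2}\ge\tfrac12e^{p/2}-1,
\]
which implies the second. \qed

\section{Proof of Proposition~\ref{prop:repair}}\label{app:repair}

Below, $G_1,G_2$ are bounded and self-adjoint, and $G_1\oplus G_2=G_1\otimes I+I\otimes G_2$.

\emph{Step 1: maximal correlation.} Let $\hat\Lambda=(\Sigma^\flat)^{-1/2}\Lambda(\Sigma_\sigma^\flat)^{-1/2}$. By~\eqref{eq:flat}, $\theta:=\|\hat\Lambda\|<1$. Suppose first that
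\[
G_1=\sum_ia_i\frac{e^{i\xi_i\cdot R}}{\chi_{\rb}(\xi_i)},\qquad G_2=\sum_jb_j\frac{e^{i\zeta_j\cdot S}}{\chi_\sigma(\zeta_j)}
\]
are finite sums. Put $f_n=\sum_ia_i((\Sigma^\flat)^{1/2}\xi_i)^{\otimes n}$ and $f_n'=\sum_jb_j((\Sigma_\sigma^\flat)^{1/2}\zeta_j)^{\otimes n}$. Then
\[
\operatorname{Cov}_{\pb}(G_1,G_2)=\sum_{i,j}\overline{a_i}b_j\bigl(e^{\xi_i\cdot\Lambda\zeta_j}-1\bigr)=\sum_{n\ge1}\frac{\langle f_n,\hat\Lambda^{\otimes n}f_n'\rangle}{n!}.
\]
By~\eqref{eq:kms} and the Cauchy--Schwarz inequality,
\[
\sum_{n\ge1}\frac{|f_n|^2}{n!}=\Tr(\rb^{1/2}G_1\rb^{1/2}G_1)-(\Tr\rb G_1)^2\le\Var_{\rb}(G_1),
\]
and similarly for $G_2$. Hence $|\operatorname{Cov}_{\pb}(G_1,G_2)|\le\theta\Var_{\rb}(G_1)^{1/2}\Var_\sigma(G_2)^{1/2}$. The Kaplansky density theorem extends this to all $G_1,G_2$. Consequently,
\begin{equation}\label{eq:var}
(1-\theta^2)\Var_\sigma(G_2)\le\Tr\pb\,(G_1\oplus G_2)^2\le2\,\|(G_1\oplus G_2)\pi'^{1/2}\|_2^2 .
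\end{equation}

\emph{Step 2: first-order correction.} By~\eqref{eq:var} and the hypothesis, the real-linear functional $(G_1\oplus G_2)\pi'^{1/2}\mapsto\Tr G_2(\sigma''-\sigma')$ is well defined and has norm at most $C\delta$. The Riesz theorem gives a Hilbert--Schmidt operator $\Xi$ with $\epsilon:=\|\Xi\|_2^2\le C\delta^2$ and
\[
2\Real\Tr\bigl[\Xi^\dagger(G_1\oplus G_2)\pi'^{1/2}\bigr]=\Tr G_2(\sigma''-\sigma').
\]
Put $\Psi=\pi'^{1/2}+\Xi$. The marginals of $\Psi\Psi^\dagger$ are $\rho'+F_1$ and $\sigma''+F_2$, where $F_1,F_2\ge0$ are the marginals of $\Xi\Xi^\dagger$. Both have trace $\epsilon$.

\emph{Step 3: exact marginals.} Following the method of~\cite[Prop.~5]{W}, choose contractions $M_1,M_2$ with $M_1(\rho'+F_1)^{1/2}=\rho'^{1/2}$ and $M_2(\sigma''+F_2)^{1/2}=\sigma''^{1/2}$. Put $\Phi=(M_1\otimes M_2)\Psi$. The marginals of $\Phi\Phi^\dagger$ are $\rho'-D_1$ and $\sigma''-D_2$, with $D_1,D_2\ge0$. Since
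\[
M_1^\dagger M_1\otimes M_2^\dagger M_2\ge M_1^\dagger M_1\oplus M_2^\dagger M_2-I,
\]
we have $\Tr\Phi\Phi^\dagger\ge2-(1+\epsilon)$. So $\Tr D_1=\Tr D_2\le\epsilon$. The Powers--St{\o}rmer inequality $\|Y^{1/2}-Y'^{1/2}\|_2^2\le\|Y-Y'\|_1$~\cite{PS} gives
\[
\|\Phi-\Psi\|_2\le\|\rho'^{1/2}-(\rho'+F_1)^{1/2}\|_2+\|\sigma''^{1/2}-(\sigma''+F_2)^{1/2}\|_2\le2\sqrt\epsilon .
\]
Let $\pi''=\Phi\Phi^\dagger+D_1\otimes D_2/\Tr D_1$, omitting the last term if $D_1=0$. Then $\pi''\in\Gamma(\rho',\sigma'')$. Since $(I-\Pi)\pi'^{1/2}=0$,
\[
\Tr\pi''(I-\Pi)\le(3\sqrt\epsilon)^2+\epsilon\le C\delta^2 .
\]

\emph{Step 4: energy.} Each component $E_a$ is a sum $\xi\cdot R+\zeta\cdot S$ of commuting observables. Both have Gaussian tails in $\pi''$, because $\rho'\le2\rb$ and $\sigma''\le2\sigma$. Let $E_{a,r}=E_a\mathbf 1_{\{|E_a|>r\}}$. Then $\Tr\pi''E_{a,r}^2\le Ce^{-cr^2}$, and the same holds for $\Pi\pi''\Pi$, in which $E$ is in the vacuum. From $2\hbar\cN\le(I-\Pi)|E|^2(I-\Pi)$ we obtain
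\[
2\hbar\Tr\pi''\cN\le\sum_a\Bigl(r^2\Tr\pi''(I-\Pi)+\|E_{a,r}(I-\Pi)\pi''^{1/2}\|_2^2\Bigr)\le C\bigl(r^2\delta^2+e^{-cr^2}\bigr).
\]
Taking $r^2=C\log(1/\delta)$ completes the proof. \qed

\end{document}
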